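# Differential Distributional Q-Learning with a Common Step Size Can Unlearn the Optimal Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

The D2 Q-learning algorithm of Rojas and Lee estimates the average-reward by averaging $m$ quantiles of the rewards it observes. We determine the worst-case cost of this design in tabular control with rewards in $[0,1]$ and a fixed exploration rate $\varepsilon$. Step sizes are decreasing, and are either common to all state-action pairs or a power $\nu^{-\omega}$ of the visit count, with $1/2<\omega<1$. For each $\varepsilon$, each such exponent and each small $\eta$, we construct one MDP on which the algorithm almost surely ends up earning at most $\eta$ per step, although the optimum is at least $1-\eta$. This holds for every $m$, for the exact running mean, and from every initialization, including the optimal action values. The MDP regenerates every two steps but is exponentially large. For $\varepsilon\le\eta^2/144$ we give a more slowly mixing example of size polynomial in $1/\varepsilon$. Finally, under uniformly random behaviour, we show that the smallest worst-case loss of any $[0,1]$-valued estimate computed from past rewards is exactly $1/2$. It is attained by the constant estimate $1/2$.

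## 1 Introduction

Differential reinforcement learning (RL) methods learn action values after subtracting an estimate of the average-reward from each reward. In Differential Q-learning (Wan, Naik, and Sutton 2021), the temporal-difference (TD) error drives this estimate. The D2 Q-learning algorithm of Rojas and Lee (2025) instead tracks $m$ quantiles of the observed rewards and averages them. Its pseudocode and experiments use one step size for all state-action pairs. Its optimality analysis gives each pair its own clock, under a condition that admits the step size $1/\nu$ after $\nu$ visits but excludes $\nu^{-\omega}$ for $\omega<1$.

In this work, we show that optimality does not extend, even approximately, to decreasing common step sizes or to those power laws. When the estimate is too low, all action values drift upward. A route through few states is updated often, so it can outrun a better route through many states. Once the agent adopts the worse route, its estimate falls, and a still worse route becomes attractive. Small errors in the estimate can thus carry the agent across the whole range of rewards.

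We answer two questions for these step sizes and rewards in $[0,1]$: *how bad can the learned policy be?* and *would another summary of the rewards do better?* The worst-case loss of $\varepsilon$-greedy D2 Q-learning is $1$, for every $m$ and every fixed $\varepsilon>0$ (Theorem 4.3). Under uniformly random behaviour, the best worst-case loss of a $[0,1]$-valued estimate computed from past rewards is $1/2$ (Theorem 4.7).

## 2 Related Work

Classical convergence results for average-reward Q-learning use per-pair, or *local*, clocks (Abounadi, Bertsekas, and Borkar 2001; Wan, Naik, and Sutton 2021). For prediction without local clocks, Blaser, Wang, and Zhang (2026) prove convergence of on-policy differential TD learning, and Antrobius and Zhang (2026) show that differential TD learning can diverge. Naik et al. (2024) note that a running mean of rewards tracks the behaviour policy rather than the target policy. Kaya et al. (2026) develop a distributional analogue of the bias function.

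The closest work is Chen and Nanda (2025). They study undiscounted Q-learning with no average-reward estimate and a fixed behaviour policy, and show that a common step size in general yields the wrong action values. The observation that unequal update rates distort drifting values is theirs. We prove an almost sure, essentially maximal loss in *reward*, with an adaptive estimate and adaptive behaviour, and a matching pair of bounds over all reward-based estimates.

Our passage to continuous time follows the differential inclusion method (Benaïm, Hofbauer, and Sorin 2005; Perkins and Leslie 2012). Theorem 4.6 treats the estimate as an aspiration level, in the spirit of Gilboa and Schmeidler (1996).

## 3 Preliminaries

### 3.1 Average-Reward Reinforcement Learning

We consider finite communicating MDPs with states $\mathcal S$, action sets $\mathcal A(s)$, finitely many rewards in $[0,1]$, and dynamics $p(s',r\mid x)$, where $x=(s,a)$. We write $r(x)$ for the mean reward and $Pv(x)$ for the mean of $v$ at the next state. The average-reward of policy $\pi$ from state $s$ is $\bar r_\pi(s)$. The optimal average-reward $\bar r^*$ does not depend on $s$, and there is a vector $q^*$ with
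$$q^*=r-\bar r^*+Pv^*,\qquad v^*(s)=\max_a q^*(s,a)$$
(Puterman 1994, Chapters 8–9). We put $\operatorname{sp}(q)=\max q-\min q$ and $y^+=\max(y,0)$.

### 3.2 D2 Q-Learning

Actions are $\varepsilon$-greedy for a fixed $\varepsilon\in(0,1]$. With probability $\varepsilon$, the action $A_t$ is uniform on $\mathcal A(S_t)$. Otherwise it maximizes $Q_t(S_t,\cdot)$, with ties broken by any rule based on the past. Only the pair $X_t=(S_t,A_t)$ is updated:
$$Q_{t+1}(X_t)=Q_t(X_t)+\tilde\alpha_t\Big(R_{t+1}-\bar R_t+\max_aQ_t(S_{t+1},a)-Q_t(X_t)\Big).\tag{1}$$
With $\tau_i=(2i-1)/(2m)$, the D2 estimate is
$$\theta_{i,t+1}=\theta_{i,t}+\beta_t\big(\tau_i-\mathbf 1\{R_{t+1}<\theta_{i,t}\}\big),\qquad \bar R_t=\frac1m\sum_{i=1}^m\theta_{i,t+1}.$$
We let $m=\infty$ denote the exact running mean, $\bar R_t=\bar R_{t-1}+\beta_t(R_{t+1}-\bar R_{t-1})$. Initial values are arbitrary. The following assumption is in force throughout.

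**Assumption 3.1 (Step Sizes).** The sequences $\alpha_t,\beta_t\in(0,1]$ are deterministic and nonincreasing. Each has an infinite sum and a finite sum of squares. One of two clocks is used:

- *Common clock:* $\tilde\alpha_t=\alpha_t$. In this case we put $\omega=0$.
- *Power-law local clock:* $\alpha_t=\alpha_0(t+1)^{-\omega}$ with $\omega\in(1/2,1)$, and $\tilde\alpha_t=\alpha_{\nu_t}$, where $\nu_t$ counts the earlier visits to $X_t$.

No relation between $\alpha_t$ and $\beta_t$ is required. Greedy policies are taken to be deterministic, and the *loss* of a run is
$$\mathcal L=\limsup_{t\to\infty}\ \max_{\pi\text{ greedy for }Q_t}\ \max_s\big(\bar r^*-\bar r_\pi(s)\big).$$

### 3.3 Limit Frequencies and Fluid Paths

The two lemmas in this section are proved in Appendix A. They hold for any estimate $\bar R_t$ computed from the history.

Let $\mathcal D_\varepsilon$ be the set of distributions $d$ on pairs that satisfy, with $d(s)=\sum_ad(s,a)$,
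$$d(s)=\sum_{x,r}d(x)p(s,r\mid x),\qquad d(s,a)\ge\frac{\varepsilon\, d(s)}{|\mathcal A(s)|}.$$
This set is compact. Its members are strictly positive because the MDP communicates. Let $d^-(x)>0$ and $d^+(x)$ be the minimum and maximum of $d(x)$ over it.

For $\gamma\in\{\alpha,\beta\}$, a *$\gamma$-window of length $\ell$* starts at some time $n$ and ends as soon as its weights $\gamma_t$ sum to at least $\ell$. A *limit frequency* is a limit point of the $\gamma$-weighted empirical distribution of $(X_t,S_{t+1},R_{t+1})$ over windows of a fixed length, as $n\to\infty$. We also include limit points of the unweighted empirical distribution over $[0,n)$.

**Lemma 3.2.** *Almost surely, every limit frequency equals $d(x)p(s',r\mid x)$ for some $d\in\mathcal D_\varepsilon$. If $a$ is greedy at $s$ only finitely often, then $d(s,a)=\varepsilon d(s)/|\mathcal A(s)|$.*

Put $\Lambda_t=\sum_{k<t}\alpha_k$, and let $Q(\cdot)$ be the linear interpolation with $Q(\Lambda_t)=Q_t$. A *fluid path* is a locally uniform limit $q(u)$, $u\in\mathbb R$, of $Q(\Lambda_{t_j}+u)-\min Q_{t_j}$ with $t_j\to\infty$. We write $v(u,s)=\max_aq(u,s,a)$ and often omit $u$.

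**Lemma 3.3.** *Almost surely, if $\bar R_t$ is bounded, then $\operatorname{sp}(Q_t)$ is bounded and every sequence $t_j\to\infty$ has a subsequence that yields a fluid path. Every fluid path is Lipschitz and satisfies, almost everywhere,*
$$\dot q(x)=\rho(u,x)\big(r(x)-c(u,x)+Pv(x)-q(x)\big),\tag{2}$$
*where $\liminf\bar R_t\le c(u,x)\le\limsup\bar R_t$ and*
$$d^-(x)\,d^+(x)^{-\omega}\le\rho(u,x)\le d^+(x)\,d^-(x)^{-\omega}.\tag{3}$$

Differential inequalities below hold almost everywhere. We use the fact that two Lipschitz functions have the same derivative almost everywhere on the set where they agree. In particular, a finite maximum or minimum has the derivative of any function attaining it.

## 4 Limits of Differential Distributional Control

We first bound the D2 estimate from above. We then show that a low estimate makes the algorithm prefer frequently updated routes. Alternating these two facts gives the examples.

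### 4.1 The Average-Reward Estimate

**Lemma 4.1.** *Let $1\le m\le\infty$. Almost surely, all limit points of $\bar R_t$ lie in $[0,1]$, and the following hold.*

1. *If $m<\infty$ and $\mathbb P(R\le y)>\tau_i$ under every limit frequency, then $\limsup\theta_{i,t}\le y$.*
2. *Let $y,e_0,e_1\in(0,1]$ satisfy $4e_1\le e_0y$. If $\mathbb P(R=0)\ge e_0$ and $\mathbb P(R>y)\le e_1$ under every limit frequency, then $\limsup\bar R_t\le y$.*

*Proof.* Suppose that a sequence $z_t$ has increments $O(\beta_t)$, and that $z_{t+1}-z_t\le\beta_tf(R_{t+1})$ whenever $z_t>y$. Suppose also that $f$ has negative mean under every limit frequency. Fix $\ell>0$. By compactness, each late $\beta$-window of length $\ell$ spent above $y$ lowers $z_t$ by at least a fixed positive amount. So $z_t\le y$ infinitely often, and late excursions exceed $y$ by at most $O(\ell)+o(1)$. Hence $\limsup z_t\le y$.

Taking $f(R)=\tau_i-\mathbf 1\{R\le y\}$ proves the first statement, and $y=1$ gives $\limsup\theta_{i,t}\le1$. While $\theta_{i,t}<0$ it increases by $\tau_i\beta_t$, so $\liminf\theta_{i,t}\ge0$. The running mean is a convex combination of rewards and an initial value whose weight vanishes, so its limit points also lie in $[0,1]$.

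For the second statement with $m=\infty$, take $f(R)=R-y$, whose mean is at most $e_1-e_0y<0$. For finite $m$, the first statement gives
$$\limsup\theta_{i,t}\le y-y\,\mathbf 1\{\tau_i<e_0\}+\mathbf 1\{\tau_i\ge1-e_1\}.$$
If $1/(2m)>e_1$, the last indicator always vanishes and we are done. Otherwise, the fraction of indices with $\tau_i\ge1-e_1$ is at most $2e_1$, and the fraction with $\tau_i<e_0$ is at least $e_0-e_1$. Averaging gives $\limsup\bar R_t\le y-e_0y+3e_1\le y$. ∎

The lemma shows that $Q_t$ need not converge. Take one state and one action, with reward $1$ with probability $1/(4m)$ and $0$ otherwise. Then $\bar R_t\to0$, so $Q_t\to\infty$. With one pair, local and common clocks coincide, and $\alpha_t=1/(t+3)$, $\beta_t=\log(t+3)/(t+3)$ satisfy the assumptions of Rojas and Lee. Their convergence theorem for $Q_t$ can therefore hold at best up to a time-varying additive constant. We next show how this drift changes the policy when update rates differ.

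### 4.2 Fast Routes Displace Slow Routes

For $n,B\ge1$, say that $x$ *has frequency $1/n$ within a factor $B$* if $1/(Bn)\le d(x)\le B/n$ for all $d\in\mathcal D_\varepsilon$. By (3), its rate then lies in $[B^{-2}n^{\omega-1},B^2n^{\omega-1}]$.

**Lemma 4.2.** *Let $a,a'$ be actions at a state $o$, and let $y\ge0$ and $\zeta\in(0,1]$. Assume the following, with all frequencies within a factor $B$.*

- *The pairs $(o,a)$ and $(o,a')$ have frequency $1$.*
- *Each successor of $(o,a)$ has a "return" action, of frequency $1/n$, that leads to $o$ surely. These return pairs and $(o,a)$ have mean reward at least $y+\zeta$.*
- *There is a set of states $\mathcal Z\not\ni o$ that contains all successors of $(o,a')$. Every pair at a state of $\mathcal Z$ has frequency $1/n'$ and leads into $\mathcal Z\cup\{o\}$.*
- *$(n'/n)^{1-\omega}\ge16B^8/\zeta$.*

*Then, almost surely on the event that all limit points of the bounded sequence $\bar R_t$ lie in $[0,y]$, the action $a'$ is greedy at $o$ only finitely often.*

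The rewards that follow $a'$ are unrestricted, so $a'$ may be the optimal action.

*Proof.* By Lemma 3.3, it suffices to show that $q(o,a')\le q(o,a)-1$ on every fluid path. Put
$$\lambda=B^2,\qquad\rho_0=n^{\omega-1}/\lambda,\qquad\kappa=\rho_0/(4\lambda^2).$$
The two pairs at $o$ have rates in $[1/\lambda,\lambda]$. Return pairs have rates in $[\rho_0,\lambda]$. Pairs at $\mathcal Z$ have rates at most $\lambda (n')^{\omega-1}\le\kappa\zeta/4$.

**The fast route rises.** Let $E=q(o,a)$ and $Y=v(o)\ge E$, and let $F$ be the smallest value of a return pair. By (2),
$$\dot F\ge\rho_1(\zeta+Y-F),\qquad\dot E\ge\rho_2(\zeta+F-E),$$
where $\rho_1\in[\rho_0,\lambda]$ and $\rho_2\in[1/\lambda,\lambda]$ may vary with time. With $w_1=\rho_0/(4\lambda)$ and $w_2=1/(4\lambda^2)$, define
$$Z'=E-(1-w_1)(E-F)^+,\qquad Z=Z'+w_2(F-E)^+.$$
Where $F\le E$, we have $Z=Z'=(1-w_1)F+w_1E$, and
$$\dot Z\ge\tfrac34\rho_0(\zeta+Y-F)-w_1\lambda(E-F)\ge\tfrac12\rho_0(\zeta+Y-F).$$
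Where $F>E$, we have $Z'=E$ and $Z=w_2F+(1-w_2)E$. There $\dot Z'\ge(F-E)/\lambda$, and
$$\dot Z\ge w_2\rho_0(\zeta+Y-E)+\Big(\frac3{4\lambda}-w_2\lambda\Big)(F-E)\ge\kappa(\zeta+Y-E).$$
In both cases,
$$\dot Z\ge\kappa\big(\zeta+(Y-Z)^+\big),\qquad\dot Z'\ge\lambda(Z-Z')\ge0.\tag{4}$$

**The slow route lags.** Let $W$ be the largest value of a pair at $\mathcal Z$. Since $r-c\le1$,
$$\dot W\le\tfrac14\kappa\zeta\big(1+(Y-W)^+\big).$$
Put $G=Z-W$. From (4) and $(Y-W)^+\le(Y-Z)^++G^+$,
$$\dot G\ge\kappa\zeta-\tfrac14\kappa\zeta(1+G^+).$$
Thus $\dot G\ge\kappa\zeta/4$ wherever $G\le2$. If $G$ were ever below $2$, it would tend to $-\infty$ backward in time. This is impossible because $q$ has bounded span. Hence $W\le Z-2$ everywhere.

**The slow action is not greedy.** For some $\rho_3\in[1/\lambda,\lambda]$,
$$\dot q(o,a')\le\rho_3\big(1+W-q(o,a')\big)\le\rho_3\big(Z-1-q(o,a')\big).$$
By (4), the difference $H=Z'-q(o,a')$ satisfies
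$$\dot H\ge(\lambda-\rho_3)(Z-Z')+\rho_3(1-H)\ge\rho_3(1-H).$$
The same backward argument gives $H\ge1$. Since $Z'\le E$, the claim follows. ∎

### 4.3 Unlearning the Optimal Policy

Our examples consist of a hub state $o$ and several routes. Action $k$ at the hub moves to a uniformly random one of the $n_k$ *leaves* of route $k$. Each leaf has a return action that leads back to the hub. Both steps draw their rewards independently from a distribution attached to the route.

**Theorem 4.3.** *Let $\varepsilon_0\in(0,1]$, $\eta\in(0,1/2]$ and $\omega_0\in[0,1)$. There is a communicating MDP, in which the hub is visited every second step and $\bar r^*\ge1-\eta$, with the following property. Run D2 Q-learning with any $1\le m\le\infty$, any $\varepsilon\in[\varepsilon_0,1]$, any initial values, and any step sizes satisfying Assumption 3.1 with $\omega\le\omega_0$. Almost surely, from some time on every greedy policy has average-reward at most $\eta$, and*
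$$\limsup_{t\to\infty}\frac1t\sum_{k=1}^tR_k\le\eta.$$
*The number of states satisfies $\log|\mathcal S|=O\big((1-\omega_0)^{-1}\varepsilon_0^{-1}\eta^{-2}\log\frac1{\varepsilon_0\eta}\big)$.*

*Proof.* Put $h=\eta/3$, $b=\varepsilon_0h/16$ and $\zeta=bh/2$. Let $y_k=1-h-(k-1)\zeta$, and let $J$ be the largest index with $y_J\ge h$. There are $L=\lceil J/b\rceil$ routes, and leaves have only the return action. Set
$$B=2L/\varepsilon_0,\qquad K=\big\lceil(16B^8/\zeta)^{1/(1-\omega_0)}\big\rceil.\tag{5}$$
Route $k\le J$ has $n_k=K^{J-k}$ leaves. It pays $y_k+h$ with probability $b$ and $y_k$ otherwise, so its mean is $g_k=y_k+2\zeta$. Each remaining route has one leaf and pays $0$. Then $\bar r^*=g_1\ge1-\eta$, and the size bound follows from $J=O(1/\zeta)$.

Every $d\in\mathcal D_\varepsilon$ gives the hub mass $1/2$, each hub pair mass at least $1/B$, and each leaf of route $k$ mass $d(o,k)/n_k$. So hub pairs have frequency $1$ and the return pairs of route $k$ have frequency $1/n_k$, within a factor $B$.

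We show by induction on $k\le J$ that, almost surely, actions $1,\dots,k-1$ are greedy only finitely often. There is nothing to prove for $k=1$.

Assume the claim for some $k<J$. By Lemma 3.2, every limit frequency gives routes $1,\dots,k-1$ total mass $\varepsilon(k-1)/L\le b$. On the other routes, a reward exceeds $y_k$ with probability at most $b$. Hence
$$\mathbb P(R>y_k)\le2b,\qquad\mathbb P(R=0)\ge\varepsilon(L-J)/L\ge\varepsilon_0/2.$$
Since $8b\le\varepsilon_0y_k/2$, Lemma 4.1 gives
$$\limsup\bar R_t\le y_k=g_{k+1}-\zeta.$$
Apply Lemma 4.2 with $a=k+1$, $a'=k$, and $\mathcal Z$ the leaves of route $k$. Action $k$ is greedy only finitely often, which completes the induction.

Eventually every greedy policy uses a route $k\ge J$, and so earns at most $g_J<h+3\zeta$. By Lemma 3.2, the observed average-reward is asymptotically at most $g_J+b\le\eta$. ∎

Exploration does not account for this loss, since the $\varepsilon$-greedy version of the optimal policy earns at least $(1-\varepsilon)(1-\eta)$. Every stationary policy in the example is unichain. Each also has a limiting per-step reward distribution, because both steps of a route pay alike.

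**Corollary 4.4.** *If $m<\infty$ is fixed in advance, then, apart from the size bound, the MDP in Theorem 4.3 can be chosen so that for this $m$ the greedy policies eventually have the smallest average-reward of any policy.*

*Proof.* Choose $b<\min(h/16,1/(4m))$ so that $(1-h)/\zeta$ is an integer. Continue the routes down to $y_J=0$, and let the remaining routes pay as route $J$ does. In the induction, $\mathbb P(R\le y_k)\ge1-2b>\tau_m$. The first statement of Lemma 4.1 therefore gives $\limsup\bar R_t\le y_k$. The rest is unchanged, and the routes $k\ge J$ are now the worst ones. ∎

If slower mixing is allowed, three routes suffice.

**Theorem 4.5.** *Let $\eta\in(0,1/2]$, $0<\varepsilon\le\eta^2/144$ and $\omega_0\in[0,1)$. There is a communicating MDP with $\varepsilon^{-O(1/(1-\omega_0))}$ states and at most three actions per state, in which the $\varepsilon$-greedy version of an optimal policy earns at least $1-\eta$. For this $\varepsilon$, both almost sure conclusions of Theorem 4.3 hold for all $1\le m\le\infty$, all initial values, and all step sizes satisfying Assumption 3.1 with $\omega\le\omega_0$.*

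*Proof.* Put
$$h=\frac\eta3,\qquad\psi=\frac{\varepsilon h}{48},\qquad B=\frac{18}{\varepsilon^2\psi},\qquad b=\frac1{8B},\qquad\zeta=\frac{bh}2,$$
and define $K$ from $B$ and $\zeta$ as in (5). Route $k\in\{1,2,3\}$ has $n_k=K^{3-k}$ leaves. With $\xi$ a Bernoulli$(b)$ variable, the routes pay $1-h+h\xi$, $1-h+h\xi/2$ and $2h$, respectively.

Each leaf of routes 2 and 3 has a second action, which pays $0$ and leads to that leaf's own *pit*. A pit has one action, which pays $0$. It returns to the hub with probability $\psi$ and otherwise stays in the pit. The size bound follows from $h\ge4\sqrt\varepsilon$.

Choosing route 1 and always returning is optimal. The $\varepsilon$-greedy version of this policy enters a pit with probability $\varepsilon^2/3$ per visit to the hub. Its mean cycle length is $2+16\varepsilon/h\le2+h$, and its mean reward per cycle is at least $2(1-\varepsilon)(1-h)$. It therefore earns at least $1-\eta$.

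For any $d\in\mathcal D_\varepsilon$, the leaves have total mass $d(o)$ and the pits at most $d(o)/\psi$, so $d(o)\ge\psi/3$. It follows that hub pairs have frequency $1$, and that leaf and pit pairs of route $k$ have frequency $1/n_k$, within a factor $B$.

Under every limit frequency, $\mathbb P(R>1-h)\le b$, and the pit of route 3 gives $\mathbb P(R=0)\ge1/B$. Lemma 4.1 yields $\limsup\bar R_t\le1-h$. Route 2 has mean $1-h+\zeta$, so by Lemma 4.2 action 1 is greedy only finitely often.

Every limit frequency now has $d(o,2)+d(o,3)\ge2d(o)/3$. The pits then have mass at least $\varepsilon d(o)/(3\psi)=16d(o)/h$. So the mass outside the pits is $2d(o)\le h/8$, which also bounds the observed average-reward asymptotically. Lemma 4.1, with $e_0=1/2$ and $e_1=h/8$, gives $\limsup\bar R_t\le h$.

Apply Lemma 4.2 with $a=3$, $a'=2$, and $\mathcal Z$ the leaves and pits of route 2. Eventually only action 3 is greedy at the hub, so every greedy policy earns at most $2h\le\eta$. ∎

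### 4.4 The Best Reward-Based Estimate

We now keep the update (1) and vary the estimate. One guarantee holds even though the behaviour and update rates may never settle. Its proof uses an envelope of the kind familiar from optimal stopping.

**Theorem 4.6.** *Consider update (1) in any communicating MDP, under Assumption 3.1 and with any $\varepsilon\in(0,1]$. Almost surely on the event that $\bar R_t$ converges to some $c<\bar r^*$, from some time on every greedy policy earns at least $c$ from every state.*

*Proof.* Fix a fluid path. Let $Ty=r-c+P\max_ay(\cdot,a)$, so that $\dot q=\rho\,(Tq-q)$ with rates in some interval $[\underline\rho,\bar\rho]\subset(0,\infty)$. The map $T$ is monotone and commutes with adding constants. Call $y$ a *subsolution* if $y\le Ty$. We will show that $q(u)$ is one.

If $y$ is a subsolution and $x$ minimizes $q-y$, then $(Tq-q)(x)\ge(Ty-y)(x)\ge0$. Hence $\min(q-y)$ is nondecreasing. For $y=q^*$, its slope is at least $\underline\rho(\bar r^*-c)$. Since the span is bounded, there is an $\ell$ such that each coordinate of $q$ gains at least $1$ over every interval of length $\ell$. Each such interval therefore contains, for each $x$, a time at which
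$$(Tq-q)(x)\ge\gamma:=1/(\bar\rho\ell).\tag{6}$$

Let $\check q(u)$ be the largest subsolution below $q(u)$. It exists because translates of $q^*$ are subsolutions, as are pointwise suprema of subsolutions. The map $q\mapsto\check q$ is monotone and commutes with constants, so $\check q(u)$ is Lipschitz. By the preceding paragraph, it is nondecreasing in $u$. Moreover, $\check q=\min(q,T\check q)$, since the right side is a subsolution between $\check q$ and $q$.

Put $g=q-\check q\ge0$ and $\Gamma=\max g\le\operatorname{sp}(q)+\operatorname{sp}(q^*)$. If $g(x)>0$, then $\check q(x)=T\check q(x)\ge Tq(x)-\Gamma$, that is,
$$(Tq-q)(x)\le\Gamma-g(x).\tag{7}$$
Where $g(x)=0$, we have $\dot g(x)=0$ almost everywhere. Thus $\dot g(x)\le\bar\rho(\Gamma-g(x))$ in both cases, and $\Gamma$ is nonincreasing.

On $[u_0,u_0+\ell]$, the nonnegative function $\Gamma(u_0)-g(u,x)$ therefore decays at exponential rate at most $\bar\rho$. By (6) and (7), it is at least $\min(\Gamma(u_0),\gamma)$ at some time in this interval. As this holds for every $x$,
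$$\Gamma(u_0+\ell)\le\Gamma(u_0)-e^{-\bar\rho\ell}\min(\Gamma(u_0),\gamma).$$
A positive value of $\Gamma$ would make $\Gamma$ unbounded backward in time. Hence $\Gamma\equiv0$.

A policy $\pi$ that is greedy infinitely often is greedy for $q(0)$ on some fluid path. There $q\le Tq$ gives $v\le r_\pi-c+P_\pi v$. Iterating this inequality shows that $\bar r_\pi(s)\ge c$ for all $s$. Since there are finitely many deterministic policies, the theorem follows. ∎

Call an estimate *reward-based* if $\bar R_t=f_t(R_1,\dots,R_t)+o(1)$ almost surely, for some fixed functions $f_t$ with values in $[0,1]$. The estimate need not converge. By Lemma 4.1, and because their increments vanish, all D2 estimates are reward-based. So is any $[0,1]$-valued statistic of a distribution learned from past rewards.

**Theorem 4.7.** *Consider update (1) under Assumption 3.1.*

1. *With $\bar R_t\equiv1/2$, we have $\mathcal L\le1/2$ almost surely, in every communicating MDP and for every $\varepsilon\in(0,1]$.*
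2. *Let $\varepsilon=1$ and $h\in(0,1/6]$. There are two communicating MDPs, each with two states and three actions and depending only on $h$ and $\omega$, such that every reward-based estimate has $\mathbb P(\mathcal L\ge1/2-h)\ge1/2$ on at least one of them.*

*Proof.* The first statement is trivial if $\bar r^*\le1/2$, and otherwise follows from Theorem 4.6.

For the second, let $\delta>0$ be small. The states are $o$ and $z$, and rewards are Bernoulli with the means below, independently of the next state. "Leave" moves to the other state. "Slip" moves to $z$ with probability $\delta$ and otherwise stays at $o$.

| MDP | State | Action 1 | Action 2 | Action 3 |
|---|---|---|---|---|
| $\mathcal M_1$ | $o$ | $1/2+h$, stay | $1/2-h$, stay | $0$, slip |
| $\mathcal M_1$ | $z$ | $1$, stay | $0$, leave | $0$, leave |
| $\mathcal M_2$ | $o$ | $1/2-h$, slip | $1/2-h$, slip | $2h$, slip |
| $\mathcal M_2$ | $z$ | $0$, stay | $1/2$, leave | $1/2$, leave |

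The means in each row sum to $1$. Under uniform behaviour, the rewards are therefore independent Bernoulli$(1/3)$ variables in both MDPs. Hence the process $\bar f_t=\Lambda_t^{-1}\sum_{k<t}\alpha_kf_k$ has the same law in both.

Call a run *successful* if $\mathcal L<1/2-h$. We show that, almost surely, success in $\mathcal M_1$ forces $\liminf\bar f_t>1/2$, while success in $\mathcal M_2$ forces $\limsup\bar f_t<1/2$. The two success probabilities then sum to at most $1$.

**Fluid paths.** Here $\mathcal D_1$ is a single point $d$, with $d(z)/d(o)\le3\delta/2$. By (3), the rates are constants $\rho_o$ and $\rho_z$ at the two states, with $\rho_z/\rho_o\le(3\delta/2)^{1-\omega}$. The martingale series
$$\sum_t\alpha_tf_t\mathbf 1\{S_t=o\}\big(\mathbf 1\{A_t=a\}-\tfrac13\big)$$
converges. So in the construction of Appendix A.3, the three pairs at $o$ share one function $c_o(u)$, namely the weak limit of $f_t\mathbf 1\{S_t=o\}/d(o)$. It differs from the corresponding weak limit of $f_t$ by at most $d(z)$.

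Write $\langle\cdot\rangle$ for an average over $[0,\ell]$. All coordinates of $q$ and $v$ have the same average slope $\sigma$, up to $O(1/\ell)$. This error is uniform over the fluid paths of a given run.

**Success in $\mathcal M_1$.** Here $\bar r^*=1$, so action 3 is greedy at $o$ at all late times. The function $\max(v(o),v(z))$ then has slope at most $0$ where it is attained at $o$, and at most $\rho_z$ where it is attained at $z$. On the other hand, $\dot q(o,1)\ge\rho_o(1/2+h-c_o)$. Comparing average slopes gives
$$\langle c_o\rangle\ge\tfrac12+h-\rho_z/\rho_o-O(1/\ell).$$

**Success in $\mathcal M_2$.** Here $\bar r^*\ge1/2-h$, and staying at $z$ earns $0$. So a leaving action is greedy at $z$ at all late times, and
$$\dot v(o)/\rho_o\le\tfrac12-h-c_o+\delta\big(v(z)-v(o)\big),\qquad\dot v(z)/\rho_z\le1+v(o)-v(z).$$
Add $\delta$ times the second inequality to the first, and average:
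$$\sigma\big(1/\rho_o+\delta/\rho_z\big)\le\tfrac12-h+\delta-\langle c_o\rangle+O(1/\ell).$$
Since $\dot q(z,1)\ge-\rho_z$, we have $\sigma\ge-\rho_z-O(1/\ell)$. Therefore
$$\langle c_o\rangle\le\tfrac12-h+2\delta+\rho_z/\rho_o+O(1/\ell).$$

Choose $\delta$ so that $2\delta+\rho_z/\rho_o+d(z)<h/2$ in both MDPs, and take $\ell$ large. The bounds hold on every fluid path. So on a successful run, the weighted average of $f_t$ over every late $\alpha$-window of length $\ell$ exceeds $1/2+h/4$ in $\mathcal M_1$, and is below $1/2-h/4$ in $\mathcal M_2$. Summing over consecutive windows gives the claims about $\bar f_t$. ∎

## 5 Discussion, Limitations, and Future Work

Under Assumption 3.1 and a fixed exploration rate, D2 Q-learning can lose essentially all of the available reward. More quantiles, an optimal initialization and a separation of timescales do not prevent this. Under uniformly random behaviour, no reward-based estimate has a better worst case than the constant $1/2$. Estimates driven by the TD error fall outside this lower bound, because they also use the states and actions.

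Our results do not cover harmonic local clocks, so they do not refute the policy optimality that Rojas and Lee claim under their own step-size conditions. They also do not cover constant step sizes, decaying exploration, or the D3 algorithms. The examples in Section 4.3 are large and their conclusions are asymptotic, so they make no prediction about the published experiments.

It remains open whether exponentially many states are needed when the MDP regenerates every two steps. It is also open whether the lower bound of $1/2$ holds for $\varepsilon<1$, where the estimate can influence the rewards that it observes.

# Technical Appendix

## A Proofs for Section 3.3

### A.1 Proof of Lemma 3.2

Let $\pi_t(a\mid s)$ be the conditional probability of action $a$ given the past, when $S_t=s$. The sequences
$$M_t^{x,s',r}=\mathbf 1\{X_t=x\}\big(\mathbf 1\{S_{t+1}=s',R_{t+1}=r\}-p(s',r\mid x)\big)$$
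and $\mathbf 1\{S_t=s\}(\mathbf 1\{A_t=a\}-\pi_t(a\mid s))$ are bounded martingale differences. Almost surely, their $\alpha$-weighted and $\beta$-weighted series converge, and their unweighted averages tend to zero.

The first family gives the product form of a limit frequency. The second gives the statements about $d(s,a)$, because $\pi_t(a\mid s)\ge\varepsilon/|\mathcal A(s)|$, with equality when $a$ is not greedy.

Finally, sums of $\mathbf 1\{S_{t+1}=s\}-\mathbf 1\{S_t=s\}$ over any interval are at most $1$ in absolute value. By summation by parts, the $\gamma$-weighted sum over a window starting at $n$ is at most $\gamma_n\to0$ in absolute value. This gives the balance equations that define $\mathcal D_\varepsilon$. ∎

### A.2 Proof of Lemma 3.3: Bounded Span

For both clocks, $\tilde\alpha_t/\alpha_t=((\nu_t+1)/(t+1))^{-\omega}\ge1$. By Lemma 3.2, along the visits to $x$,
$$d^+(x)^{-\omega}-o(1)\le\tilde\alpha_t/\alpha_t\le d^-(x)^{-\omega}+o(1).\tag{8}$$

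Let $C$ bound $|R_{t+1}-\bar R_t|$. Consider a block of $|\mathcal S|$ consecutive $\alpha$-windows of length $1$, starting at a late time $n$. By Lemma 3.2 and (8), there are constants $k_0,k_1>0$, independent of $n$, with two properties. In each window, the steps $\tilde\alpha_t$ taken on each possible transition $(x,s')$ sum to at least $k_0$. Over the block, all steps sum to at most $k_1$, and each is at most $1/2$.

Write $Y_t=R_{t+1}-\bar R_t+\max_aQ_t(S_{t+1},a)$ for the target. Throughout the block, all entries of $Q_t$ lie in $[\min Q_n-Ck_1,\max Q_n+Ck_1]$. So all entries and targets are at least $\mu=\min Q_n-C(k_1+1)$.

Put $U_t=Q_t-\mu\ge0$. Since $1-\alpha\ge4^{-\alpha}$ for $0\le\alpha\le1/2$, any times $t_1<t_2$ in the block satisfy
$$U_{t_2}(x)\ge4^{-k_1}\Big(U_{t_1}(x)+\sum_{t_1\le t<t_2,\;X_t=x}\tilde\alpha_t(Y_t-\mu)\Big).$$
Suppose that $\max_aU(s',a)\ge w$ at the start of a window, and that $x$ can lead to $s'$. Then $\max_aU(s',a)\ge4^{-k_1}w$ throughout the window, and at its end
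$$U(x)\ge4^{-k_1}k_0\big(4^{-k_1}w-C\big)^+.$$

At time $n$, some state has $\max_aU_n(s,a)\ge\operatorname{sp}(Q_n)$. Every pair can reach that state in at most $|\mathcal S|$ transitions. Applying the last bound window by window gives $\min U\ge k_2\operatorname{sp}(Q_n)-C'$ at the end of the block, where $k_2\in(0,1)$ and $C'$ do not depend on $n$.

The span at the end of the block is thus at most $(1-k_2)\operatorname{sp}(Q_n)+C''$ for a constant $C''$. Within the block it grows by at most $2Ck_1$. Iterating over blocks shows that it is bounded.

### A.3 Proof of Lemma 3.3: The Limit Equation

The TD errors are now bounded, so by (8) the interpolation $Q(\cdot)$ is Lipschitz. The Arzelà–Ascoli theorem yields a fluid path along a subsequence of any $t_j\to\infty$.

Given a fluid path, regard
$$(\tilde\alpha_t/\alpha_t)\mathbf 1\{X_t=x\}\qquad\text{and}\qquad\bar R_t(\tilde\alpha_t/\alpha_t)\mathbf 1\{X_t=x\}$$
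as step functions on the intervals $[\Lambda_t,\Lambda_{t+1})$, shifted by $\Lambda_{t_j}$. They are bounded, so they have weak-$*$ limits along a further subsequence. Call the first limit $\rho(u,x)$. By Lemma 3.2 and (8), its average over every interval obeys the bounds in (3), so (3) holds almost everywhere. The second limit has the form $\rho(u,x)c(u,x)$, with $c(u,x)$ between $\liminf\bar R_t$ and $\limsup\bar R_t$.

It remains to replace the sampled reward and next state in (1) by their conditional means. For coordinate $x$, the error over an interval is
$$\sum_{s',r}\sum_t\tilde\alpha_tM_t^{x,s',r}\Big(r+\max_aQ_t(s',a)-Q_t(x)\Big).$$
The step $\tilde\alpha_t$ is determined before the transition is drawn, and $\sum_t\tilde\alpha_t^2$ is at most the number of pairs times $\sum_t\alpha_t^2$. Hence each series $\sum_t\tilde\alpha_tM_t^{x,s',r}$ converges almost surely.

The factor in parentheses is bounded, and its total variation is uniformly bounded on intervals of bounded $\Lambda$-length. By summation by parts, the error over any such interval vanishes as $j\to\infty$. Passing to the limit in the summed update gives the integral form of (2). ∎
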